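# Refits, model evaluations and local power: sharp bounds for composite Kernel Stein Discrepancy tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baier, Brück and Reimoser (2025) calibrate a composite Kernel Stein Discrepancy test by refitting the estimator repeatedly and differentiating the model in its parameter. We determine how far these two requirements can be reduced. Suppose that a test may refit a black-box estimator $B$ times and evaluate a $p$-parameter model at $m$ parameter values besides the fitted one, adaptively and in any order. Let the sample size grow with $B,m,p$ fixed. Among tests of asymptotic level $\alpha$, the smallest worst-case loss of local power relative to the perfectly calibrated test is of order
$$\frac1B+\Big(\frac1m-\frac1p\Big)_+ .$$
The worst case is over smooth models and asymptotically linear estimators whose limiting covariance obeys a fixed, sufficiently generous upper bound on its trace and lower bound on its seventh eigenvalue. The constants do not depend on $B,m,p$. A random-subspace bootstrap attains the rate. If the model is fully known and only the expected number of refits under the null is limited to $B$, the optimal order is $B^{-2}$.

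## 1 Introduction

Given an i.i.d. sample $X_1,\dots,X_n$ from $Q$ and a family $\{P_\theta\}_{\theta\in\Theta}$ with $\Theta\subset\mathbb R^p$, a composite goodness-of-fit test decides between
$$H_0^C:\ Q\in\{P_\theta\}_{\theta\in\Theta}\qquad\text{and}\qquad H_1^C:\ Q\notin\{P_\theta\}_{\theta\in\Theta}.$$
For unnormalized models, a natural statistic is the Kernel Stein Discrepancy (KSD) of Liu et al. (2016) and Chwialkowski et al. (2016), evaluated at an estimator $\hat\theta_n$. It is a degenerate $U$-statistic with a parameter-dependent core $h_\theta$. Its null distribution depends on how the estimator responds to the data and on how the core responds to the parameter.

Existing calibrations obtain this information in different ways. Key et al. (2025) refit the estimator on samples from the fitted model, and name expensive fits as a limitation. Baier et al. (2025) show that the naive wild bootstrap, which uses neither piece of information, is inconsistent. Their own bootstrap needs one refit per replication and the derivative $\nabla_\theta h_\theta$, which they point out may be unavailable. Huang and Niu (2025) remove the refits, but need the derivative of the model and an estimate of the influence function.

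We ask what any procedure can achieve when the estimator or the model is a black box. We measure a test by its *regret*: the larger of its excess level and its greatest loss of local power relative to the KSD test with the true critical value. Under the conditions of Section 2, and in the worst case, we prove the following.

1. With $B$ refits the regret is at least of order $1/B$, even if the model is fully known (Theorem 1).
2. With $m<p$ model evaluations the regret is at least of order $1/m-1/p$, even if the estimator is fully known (Theorem 2). So all $p$ evaluations of a finite-difference Jacobian are needed to replace the derivative without loss.
3. One derivative-free algorithm attains both bounds simultaneously (Theorems 3 and 4).
4. With a known model, early stopping improves $1/B$ to $1/B^2$ in terms of the expected number of refits, and no method does better (Theorem 5).

The power loss of Monte Carlo tests was studied by Jöckel (1986) and Hall and Titterington (1989), and sequential versions by Besag and Clifford (1991) and Gandy (2009). These results concern procedures that draw replicates of a statistic. Closest to our question, He and Lam (2024) find the shortest confidence intervals obtainable from a few runs of a black box, among homogeneous intervals built from jointly asymptotically normal runs. Zhao (2026) bounds the number of independent simulator calls needed for a critical value valid over a nuisance space. Halikias et al. (2026) show that estimating a Frobenius norm to relative accuracy $\varepsilon$ without the transpose takes $\Omega(\varepsilon^{-2})$ matrix-vector products.

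Our lower bounds allow exact adaptive queries and arbitrary decision rules, including rules that never estimate a critical value. To our knowledge they are the first such bounds for composite goodness-of-fit tests. The proofs use two known ideas. Quadratic tests maximize average power under Gaussian weights (see Andrews and Ploberger, 1994), and adaptivity does not help against a rotation-invariant prior (see Sun et al., 2019).

Section 2 sets up the problem, Section 3 gives the lower bounds, and Section 4 gives the matching procedures. The proofs are in the Appendix.

## 2 The KSD and tests with a budget

### 2.1 Assumptions

Fix a level $\alpha\in(0,1/2]$ and a kernel $k$ on $\mathbb R^d$. We write $\mu f=\int f\,d\mu$. Let $\mathbb Q_n$ be the empirical measure and $\mathbb Q_n^\star$ that of a resample of size $n$ drawn with replacement. Put $\mathbb G_n=\sqrt n(\mathbb Q_n-Q)$ and $\mathbb G_n^\star=\sqrt n(\mathbb Q_n^\star-\mathbb Q_n)$.

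**Assumption 1.** The kernel is positive definite, and it and its partial derivatives up to order two are bounded and continuous. Moreover, $\iint f(x)k(x,y)f(y)\,dx\,dy>0$ for every continuous, compactly supported $f\ne0$.

The Gaussian kernel is an example. A *problem* $\mathcal P$ consists of a model $\{P_\theta\}_{\theta\in\Theta}$, a true value $\theta_0$ with $Q=P_{\theta_0}$, and an estimator. We always require the next two conditions.

**Assumption 2.** The set $\Theta\subset\mathbb R^p$ is compact and convex, with $\theta_0$ in its interior. Each $P_\theta$ has a positive $C^1$ density $p_\theta$ on $\mathbb R^d$. The score $s_\theta=\nabla_x\log p_\theta$ is $C^1$ in $\theta$, and $Q\sup_\theta(|s_\theta|^2+|\nabla_\theta s_\theta|^2)<\infty$.

**Assumption 3.** The estimator is a map $\psi$ from finitely supported probability measures to $\Theta$. With $\hat\theta_n=\psi(\mathbb Q_n)$ and $\theta_n^\star=\psi(\mathbb Q_n^\star)$,
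$$\sqrt n(\hat\theta_n-\theta_0)=\mathbb G_n\phi+o_{\mathbb P}(1),\qquad \sqrt n(\theta_n^\star-\hat\theta_n)=\mathbb G_n^\star\phi+o_{\mathbb P}(1),$$
where $Q\phi=0$ and $\Sigma=Q\phi\phi^T$ is finite and nonsingular.

### 2.2 The ideal test

Let $\mathcal H$ be the $d$-fold product of the reproducing kernel Hilbert space of $k$, and set
$$\xi_\theta(x)=s_\theta(x)k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal H .$$
The KSD core is $h_\theta(x,x')=\langle\xi_\theta(x),\xi_\theta(x')\rangle$. We use the statistic $T_n=n\|\mathbb Q_n\xi_{\hat\theta_n}\|^2$. Writing $U_n$ for the average over pairs of distinct indices, we have $nU_nh_{\hat\theta_n}=T_n-Q\|\xi_{\theta_0}\|^2+o_{\mathbb P}(1)$. The $U$-statistic therefore gives an asymptotically equivalent test. Define
$$D=Q\nabla_\theta\xi_{\theta_0},\qquad \eta=\xi_{\theta_0}+D\phi,\qquad Mg=Q[\eta g],\qquad C=Q[\eta\otimes\eta]=MM^* .$$
Here $g$ ranges over the space $L_0^2(Q)$ of centred square-integrable functions. The local alternative $Q_{n,g}$ has $Q$-density proportional to $(1+g/(2\sqrt n))^2$.

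**Proposition 1.** *Under Assumptions 1–3, every random sequence $\tilde\theta_n=\theta_0+O_{\mathbb P}(n^{-1/2})$ in $\Theta$ satisfies*
$$\sqrt n\,\mathbb Q_n\xi_{\tilde\theta_n}=\mathbb G_n\xi_{\theta_0}+D\sqrt n(\tilde\theta_n-\theta_0)+o_{\mathbb P}(1).\tag{1}$$
*Under $Q_{n,g}$ we have $T_n\xrightarrow{d}\|G+Mg\|^2$, where $G\sim\mathcal N(0,C)$.*

This limit is known (Huang and Niu, 2025), and we include a short proof. Let $x_\alpha(C)$ be the $(1-\alpha)$-quantile of $\|G\|^2$. The *ideal test* rejects when $T_n>x_\alpha(C)$. Its local power is
$$\beta(g)=\mathbb P\big(\|G+Mg\|^2>x_\alpha(C)\big).$$

**Remark 1.** Theorem 1 of Baier et al. (2025) writes the null limit as $Z_1+Z_2^TZ_3+Z_3^TH^*Z_3$. There $Z_3$ is the limit of $\sqrt n(\hat\theta_n-\theta_0)$, and $H^*=2D^*D$ is the Hessian of the squared KSD. Taylor's formula, or (1), shows that the last term needs a factor $1/2$. Their bootstrap statistic converges to the expression without this factor, so it is too large by $\|DZ_3\|^2$. Subtracting
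$$\tfrac n2(\theta_n^\star-\hat\theta_n)^T\big(U_n\nabla_\theta h_{\theta_n^\star}-U_n\nabla_\theta h_{\hat\theta_n}\big)$$
removes the excess. Our theorems do not rely on theirs.

### 2.3 Budgets and regret

**Definition 1.** A *test with budget $(B,m)$* is a sequence $\omega=(\omega_n)$ of measurable procedures. Each receives the sample, $\Theta$, $\hat\theta_n$, the density $p_{\hat\theta_n}$ and an independent random seed. It may then make, adaptively and in any order,

- at most $B$ *refits*, each returning $\psi(\mu)$ for a finitely supported probability measure $\mu$ of its choice;
- at most $m$ *model evaluations*, each returning the whole density $p_\theta$ for a $\theta\in\Theta$ of its choice.

It outputs $\omega_n\in\{0,1\}$, where $1$ means rejection.

All other computation is free, including sampling from the evaluated densities. The definition thus covers parametric, weighted and iterated bootstraps, as well as subsampling and finite differences.

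**Definition 2.** The *regret* of $\omega$ on $\mathcal P$ is
$$R(\omega,\mathcal P)=\max\Big\{\limsup_n\mathbb E_Q\,\omega_n-\alpha,\ \sup_{g\in L_0^2(Q)}\limsup_n\big(\beta(g)-\mathbb E_{Q_{n,g}}\omega_n\big)\Big\}.$$

Power above that of the ideal test is not penalized. Taking $g=0$ shows that $R\ge0$.

Let $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$ be the eigenvalues of $C$. We write $\mathcal C_p(\tau,\nu)$ for the class of $p$-parameter problems with
$$\operatorname{tr}C\le\tau,\qquad\lambda_7(C)\ge\nu>0.\tag{2}$$
The second condition makes the limit law uniformly smooth.

Every problem lies in such a class. Indeed, for $0\ne f\in C_c^\infty$, integration by parts and Assumption 1 give
$$Q[\xi_{\theta_0}f]=-\mathbb E_Q[k(X,\cdot)\nabla f(X)]\ne0.\tag{3}$$
The left side equals $Mf$ when $f$ is orthogonal to $1$ and $\phi$. Hence $C$ has infinite rank.

## 3 Lower bounds

The first bound holds within a given model, for estimators close to a given one.

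**Theorem 1 (Refits).** *Take a problem in $\mathcal C_p(\tau,\nu)$ whose model is differentiable in quadratic mean at $\theta_0$, and a vector $e\in\mathbb R^p$ with $v=De\ne0$. There is $c=c(\alpha,\tau,\nu,\|v\|)>0$ with the following property. For every $B\ge1$ and every test that knows the model and makes at most $B$ refits, one can replace the estimator so that*
$$R(\omega,\mathcal P)\ge c/B .$$
*The new problem $\mathcal P$ lies in $\mathcal C_p(\tau+2\|v\|^2,\nu/2)$, and its estimator has asymptotic covariance at most $\Sigma+2ee^T$.*

The theorem applies already to the Gaussian location model with $p=1$. It uses the fact that Assumption 3 places no bound on the smoothness of the influence function.

The second bound fixes the estimator and hides the dependence of the model on $\theta$.

**Theorem 2 (Model evaluations).** *There are $\tau,\nu>0$ depending only on $k$, and $c=c(k,\alpha)>0$, with the following property. For every $p$, the class $\mathcal C_p(\tau,\nu)$ contains a family of problems that share $\Theta$, $\theta_0$ and the estimator, which is a sample mean projected onto $\Theta$. If $1\le m<p$, every test with unlimited refits and at most $m$ model evaluations satisfies*
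$$R(\omega,\mathcal P)\ge c\Big(\frac1m-\frac1p\Big)$$
*for some member $\mathcal P$ of this family.*

The sample and the fitted density also carry information about $D$. The proof shows that they cannot replace even one of the $p$ evaluations.

## 4 A random-subspace bootstrap

The following algorithm takes finite differences in a random subspace and rescales them to obtain an asymptotically unbiased estimate of $C$. A similar rescaling is used in gradient-free optimization (Kozak et al., 2021).

**Algorithm 1.** *Input:* the sample, $\alpha$, and $B,m\ge1$. Put $r=\min(B,p)$ and $l=\min(m,r)$.

1. Draw $B$ resamples and refit on each. Let $\mathbf Z:\mathbb R^B\to\mathbb R^p$ have the $B$ values of $\sqrt n(\theta_n^\star-\hat\theta_n)$ as columns. Let $\mathbf G:\mathbb R^B\to\mathcal H$ have the corresponding values of $\mathbb G_n^\star\xi_{\hat\theta_n}$ as columns. Accept if $\operatorname{rank}\mathbf Z<r$.
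2. Draw a uniformly random orthonormal basis $u_1,\dots,u_r$ of the row space of $\mathbf Z$. Complete it to an orthonormal basis $u_1,\dots,u_B$ of $\mathbb R^B$.
3. For $j\le l$, evaluate the model at the projection $\theta_j$ of $\hat\theta_n+n^{-1/2}\mathbf Zu_j$ onto $\Theta$. Set $Y_j=\mathbf Gu_j+\sqrt n\,\mathbb Q_n(\xi_{\theta_j}-\xi_{\hat\theta_n})$.
4. Form
$$\hat C=\frac1B\Big(\frac rl\sum_{j\le l}Y_j\otimes Y_j+\sum_{j>r}\mathbf Gu_j\otimes\mathbf Gu_j\Big).$$

*Decision:* reject $H_0^C$ if $T_n>x_\alpha(\hat C)$.

The nonzero eigenvalues of $\hat C$ are those of a Gram matrix of size at most $B$. Its entries involve only the kernel, its derivatives and the scores at the data points. No normalizing constant or sampler is needed.

**Theorem 3 (Upper bound).** *There is $K=K(\alpha,\tau,\nu)$ such that, for all $p,B,m\ge1$ and every problem in $\mathcal C_p(\tau,\nu)$, Algorithm 1 satisfies*
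$$\sup_{g\in L_0^2(Q)}\Big|\lim_n\mathbb E_{Q_{n,g}}\omega_n-\beta(g)\Big|\le K\rho,\qquad\rho:=\frac1B+\Big(\frac1m-\frac1p\Big)_+ .$$

Together with the lower bounds, this gives the main result.

**Theorem 4 (Minimax regret).** *There are $\tau_0,\nu_0>0$ depending only on $k$ such that, for $\tau\ge\tau_0$, $0<\nu\le\nu_0$ and all $p,B,m\ge1$,*
$$c\rho\ \le\ \inf_{\omega\text{ with budget }(B,m)}\ \sup_{\mathcal P\in\mathcal C_p(\tau,\nu)}R(\omega,\mathcal P)\ \le\ K\rho .$$
*The constants $c,K>0$ depend only on $k,\alpha,\tau,\nu$. The same holds when the infimum is restricted to tests of asymptotic level at most $\alpha$ on the class.*

A small regret $\varepsilon$ therefore costs of order $1/\varepsilon$ refits and $\min(p,1/\varepsilon)$ model evaluations. A surplus of one resource cannot make up for a shortage of the other.

**Remark 2.** Comparing the statistic with the empirical quantile of $B$ consistent bootstrap replicates has regret $O(1/B)$ on $\mathcal C_p(\tau,\nu)$; see Appendix A.7. So the bootstrap of Baier et al. (2025), under their assumptions and corrected as in Remark 1, uses a fixed number of refits at the optimal rate.

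### 4.1 Stopping early

Say that a test has *average budget* $B$ if it knows the model and its number $N_n$ of refits satisfies $\limsup_n\mathbb E_QN_n\le B$ on every problem of the class.

**Theorem 5 (Average budget).** *For $\tau,\nu$ as in Theorem 4 and all $p,B\ge1$,*
$$\frac c{B^2}\ \le\ \inf_{\omega\text{ with average budget }B}\ \sup_{\mathcal P\in\mathcal C_p(\tau,\nu)}R(\omega,\mathcal P)\ \le\ \frac K{B^2},$$
*where $c,K>0$ depend only on $k,\alpha,\tau,\nu$.*

The upper bound uses a sequential Monte Carlo test whose stopping boundary has the shape studied by Lai (1988).

## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.
- Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica* 62, 1383–1414.
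- Baier, F., Brück, F. and Reimoser, V. (2025). Composite goodness-of-fit test with the Kernel Stein Discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792.
- Besag, J. and Clifford, P. (1991). Sequential Monte Carlo p-values. *Biometrika* 78, 301–304.
- Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. *ICML*.
- Gandy, A. (2009). Sequential implementation of Monte Carlo tests with uniformly bounded resampling risk. *J. Amer. Statist. Assoc.* 104, 1504–1511.
- Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18, 851–869.
- Halikias, D., Hochstenbach, M. E. and Townsend, A. (2026). Transpose-free linear algebra. arXiv:2606.01335.
- Hall, P. and Titterington, D. M. (1989). The effect of simulation order on level accuracy and power of Monte Carlo tests. *J. R. Stat. Soc. B* 51, 459–467.
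- He, S. and Lam, H. (2024). Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.
- Huang, Z. and Niu, Z. (2025). Computationally efficient goodness-of-fit tests through kernelized Stein discrepancy. arXiv:2512.20007.
- Jöckel, K.-H. (1986). Finite sample properties and asymptotic efficiency of Monte Carlo tests. *Ann. Statist.* 14, 336–347.
- Key, O., Gretton, A., Briol, F.-X. and Fernandez, T. (2025). Composite goodness-of-fit tests with kernels. *J. Mach. Learn. Res.* 26(51), 1–60.
- Kozak, D., Becker, S., Doostan, A. and Tenorio, L. (2021). A stochastic subspace approach to gradient-free optimization in high dimensions. *Comput. Optim. Appl.* 79, 339–368.
- Lai, T. L. (1988). Nearly optimal sequential tests of composite hypotheses. *Ann. Statist.* 16, 856–886.
- Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.
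- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.
- Sun, X., Woodruff, D. P., Yang, G. and Zhang, J. (2019). Querying a matrix through matrix-vector products. *ICALP*.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Zhao, R. (2026). Naive and honest critical values for simulation-based tests with nuisance parameters. arXiv:2612.03703.

## Appendix A: Proofs

Positive constants $c,K$ may change from line to line. They depend only on $\alpha,\tau,\nu$ and, where a vector $v$ occurs, on $\|v\|$. We use four standard facts.

- The log-likelihood ratio of $Q_{n,g}^{\otimes n}$ to $Q^{\otimes n}$ is $\mathbb G_ng-\frac12Qg^2+o_{\mathbb P}(1)$, so Le Cam's third lemma applies (van der Vaart, 1998, Lemma 25.14 and Theorem 6.6).
- For square-integrable $f$ with values in a separable Hilbert space, $\mathbb G_n^\star f$ converges, conditionally on the sample, to the Gaussian limit of $\mathbb G_nf$ (Giné and Zinn, 1990).
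- For centred Gaussian $G$, the probability $\mathbb P(\|G+yv\|^2\le x)$ is even in $y\in\mathbb R$ and nonincreasing in $|y|$ (Anderson, 1955).
- A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5).

### A.1 Technical results

Let $F_C$ and $f_C$ be the distribution function and density of $\|G\|^2$, where $G\sim\mathcal N(0,C)$ and $C\ne0$. The density of $\lambda_1\chi_1^2$ is decreasing. Conditioning on all other coordinates therefore gives
$$f_C(x)\ge(2\pi\lambda_1x)^{-1/2}e^{-x/(2\lambda_1)}F_C(x).\tag{4}$$
In particular, quantiles are unique and $x_\alpha$ is continuous in trace norm. Markov's inequality gives $x_\alpha(C)\le\operatorname{tr}C/\alpha$.

**Lemma 1 (Smoothness).** *Let $C$ satisfy (2). Put $S_y(x)=\mathbb P(\|G+y\|^2>x)$ and $\|\Delta\|_\circ^2=(\operatorname{tr}\Delta)^2+\|\Delta\|_{HS}^2$. The following hold uniformly in $y\in\mathcal H$.*

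*(i) $|S_y'|+|S_y''|\le K$.*

*(ii) The first two derivatives of $S_y\circ S_0^{-1}$ are bounded by $K$ on $[\alpha/2,3\alpha/2]$.*

*(iii) If $\tilde C$ is a random positive trace-class operator with mean $C$, then*
$$|\mathbb ES_y(x_\alpha(\tilde C))-S_y(x_\alpha(C))|\le K\,\mathbb E\|\tilde C-C\|_\circ^2 .$$

*Proof.* The characteristic function of $\|G+y\|^2$ at $z$ has modulus at most $(1+4\nu^2z^2)^{-7/4}$. Fourier inversion gives (i). Part (ii) follows from (i) and (4), because on this range $S_0^{-1}\le2\tau/\alpha$ and $F_C\circ S_0^{-1}\ge1/4$.

For (iii), fix a realization $\Delta=\tilde C-C$ and first assume $\|\Delta\|_\circ\le\nu/2$. For $s\in[0,1]$, the positive operator $C_s=C+s\Delta$ has trace at most $2\tau$ and seventh eigenvalue at least $\nu/2$. The characteristic function of $F_{C_s}$ is $\chi_s(z)=\det(I-2izC_s)^{-1/2}$. With $A=(I-2izC_s)^{-1}$,
$$\partial_s\log\chi_s=iz\operatorname{tr}(A\Delta),\qquad\partial_s^2\log\chi_s=-2z^2\operatorname{tr}(A\Delta A\Delta).$$
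We have $\|A\|\le1$, and the inequality $u^2/(1+u^2)\le|u|/2$ gives $\|A-I\|_{HS}^2\le2\tau|z|$. Hence, for $j=0,1,2$,
$$|\partial_s^j\chi_s(z)|\le K\big(|z|(1+|z|)^{1/2}\|\Delta\|_\circ\big)^j(1+\nu^2z^2)^{-7/4}.$$
We may thus differentiate twice under the integral in
$$F_{C_s}(x)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{-izx}\chi_s(z)\big)\frac{dz}z .$$
This gives $|\partial_s^j\partial_x^{j'}F_{C_s}(x)|\le K\|\Delta\|_\circ^j$ for $1\le j+j'\le2$.

By (4), $\partial_xF_{C_s}\ge c$ at $x_\alpha(C_s)$. By the implicit function theorem, the first two derivatives of $s\mapsto x_\alpha(C_s)$ are bounded by $K\|\Delta\|_\circ$ and $K\|\Delta\|_\circ^2$. The first derivative at $s=0$ is linear in $\Delta$. With (i), we obtain
$$|S_y(x_\alpha(C+\Delta))-S_y(x_\alpha(C))-\ell(\Delta)|\le K\|\Delta\|_\circ^2$$
for a linear functional $\ell$ with $|\ell(\Delta)|\le K\|\Delta\|_\circ$. After enlarging $K$, this also holds when $\|\Delta\|_\circ>\nu/2$, since $0\le S_y\le1$. Take expectations and use $\mathbb E\ell(\Delta)=0$. ∎

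**Lemma 2 (Rank-one perturbations).** *Let $C$ satisfy (2), let $0\ne v\in\mathcal H$, and put $x_0=x_\alpha(C+v\otimes v)$.*

*(i) For $1\le\sigma\le2$, we have $x_\alpha(C+\sigma v\otimes v)-x_0\ge c(\sigma-1)$.*

*(ii) Let $G'$ be centred Gaussian with covariance at most $C$, and let $V\sim\mathcal N(0,1)$ be independent of it. There is a constant $K_0$ such that, for every interval $J\subset[x_0,x_0+1]$,*
$$\mathbb P(\|G'+Vv\|^2\in J,\ |V|\le K_0)\ge c|J|.$$

*Proof.* Note that $x_0\le\bar x:=(\tau+\|v\|^2)/\alpha$.

(i) By Anderson's inequality, the continuous function $H(y)=\mathbb P(\|G+yv\|^2\le x_0)$ can be written as $\mathbb P(\Lambda>|y|)$ for a random variable $\Lambda\ge0$. With $V\sim\mathcal N(0,1)$ independent of $\Lambda$,
$$F_{C+\sigma v\otimes v}(x_0)=\mathbb P(\sqrt\sigma|V|<\Lambda).$$
At $\sigma=1$ this equals $1-\alpha\ge1/2$. Since $\mathbb P(|V|\le1/4)\le0.2$, we get $H(1/4)\ge0.3$. For $y_1=(\sqrt{\bar x}+\sqrt{10\tau})/\|v\|$, Markov's inequality gives $H(y_1)\le0.1$. Hence $\mathbb P(1/4<\Lambda\le y_1)\ge0.2$, and
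$$1-\alpha-F_{C+\sigma v\otimes v}(x_0)=\mathbb P(\Lambda/\sqrt\sigma\le|V|<\Lambda)\ge c(\sigma-1).$$
The density bound in Lemma 1(i) turns this into the claimed gap between quantiles.

(ii) Anderson's inequality gives $\mathbb P(\|G'\|^2\le x_0)\ge1-\alpha$. Put $K_0=2\sqrt{\bar x+1}/\|v\|$. On that event, the function $y\mapsto\|G'+yv\|^2$ on $[0,K_0]$ starts at or below $x_0$, ends at or above $x_0+1$, and is $K$-Lipschitz. The preimage of $J$ therefore has length at least $|J|/K$. The density of $V$ is at least $c$ on $[0,K_0]$. ∎

The next lemma shows that a test with small regret must nearly reproduce the decisions of the ideal test. Define
$$\operatorname{err}_\delta(\omega,\mathcal P)=\limsup_n\mathbb P_Q\big(\omega_n\ne\mathbf 1\{T_n>x_\alpha(C)\},\ |T_n-x_\alpha(C)|\ge\delta\big).$$

**Lemma 3 (Disagreement costs power).** *If $\operatorname{tr}C\le\tau$, then for every test and every $\delta>0$,*
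$$R(\omega,\mathcal P)\ge\frac{\alpha\delta}{12\tau}\operatorname{err}_\delta(\omega,\mathcal P).$$

*Proof.* Let $(g_j)$ be an orthonormal basis of $L_0^2(Q)$ with $M^*Mg_j=\kappa_jg_j$, so that $\sum\kappa_j\le\tau$. Choose a subsequence that attains the limit superior and along which $(\omega_n,T_n,(\mathbb G_ng_j)_j)$ converges in law, say to $(\omega_\infty,T,(W_j)_j)$. The $W_j$ are independent standard normal variables, and $T=\sum\kappa_jW_j^2$ by (1). Put $x=x_\alpha(C)$ and $\omega^\circ=\mathbf 1\{T>x\}$.

For $g=\sum_{j\le L}\gamma_jg_j$, Le Cam's third lemma and the definition of $R$ give
$$\mathbb E\Big[(\omega^\circ-\omega_\infty)\exp\sum_{j\le L}\big(\gamma_jW_j-\gamma_j^2/2\big)\Big]\le R .$$
Let $s=1/(4\tau)$, and average over independent $\gamma_j\sim\mathcal N(0,2s\kappa_j/(1-2s\kappa_j))$. The $j$-th factor averages to $(1-2s\kappa_j)^{1/2}e^{s\kappa_jW_j^2}$. Since $\prod_j(1-2s\kappa_j)\ge1/2$, letting $L\to\infty$ yields
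$$\mathbb E[(\omega^\circ-\omega_\infty)e^{sT}]\le\sqrt2R,\qquad\alpha e^{sx}\le\mathbb Ee^{sT}\le\sqrt2 .$$
We also have $\mathbb E[\omega_\infty-\omega^\circ]\le R$. Therefore
$$\mathbb E[(\omega^\circ-\omega_\infty)(e^{sT}-e^{sx})]\le\sqrt2(1+1/\alpha)R\le3R/\alpha .$$
The integrand is nonnegative, and is at least $s\delta$ on $\{\omega_\infty\ne\omega^\circ,\ |T-x|\ge\delta\}$. This event is a closed condition on $(\omega_\infty,T)$, so the portmanteau theorem completes the proof. ∎

**Lemma 4 (Linear queries).**

*(i) Let $a\in\mathbb R^N$ be rotation invariant and independent of a random element $Y$. Suppose that $j\le N$ orthonormal vectors $u_i$ are chosen successively, each as a function of $Y$ and the earlier answers $a^Tu_{i'}$. Then the answers are independent of $Y$ and distributed as $(a_1,\dots,a_j)$.*

*(ii) Let $\zeta$ be standard Gaussian in $\mathbb R^j$, with $\varepsilon=1/j$. Alternatively, let $\zeta$ be the first $j<N$ coordinates of a uniform unit vector $a\in\mathbb R^N$, with $\varepsilon=1/j-1/N$. For $\sigma=1+\sqrt\varepsilon/8$, the laws of $\zeta$ and $\sqrt\sigma\zeta$ have total variation distance at most $1/2$.*

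*Proof.* (i) Condition on $Y$, $|a|$ and the earlier answers. By induction, the component of $a$ orthogonal to the earlier queries is uniform on a sphere in that orthogonal complement. The next answer thus has the same conditional law as it would for coordinate queries.

(ii) The direction of $\zeta$ is independent of its norm. So it suffices to compare $\log|\zeta|^2$ with its shift by $h=\log\sigma\le\sqrt\varepsilon/8$. In the spherical case, its density is proportional to $e^{jy/2}(1-e^y)^{(N-j)/2-1}$ on $y<0$.

If $N-j\ge2$, this density is log-concave. Its variance is
$$(\log\Gamma)''(j/2)-(\log\Gamma)''(N/2)\ge2\varepsilon,$$
because $-(\log\Gamma)'''(x)\ge x^{-2}$. In the Gaussian case the density is also log-concave, with variance $(\log\Gamma)''(j/2)\ge2\varepsilon$. A shift by $h$ changes a unimodal density by at most $h$ times its supremum in total variation. The distance is thus at most $h/\sqrt{2\varepsilon}<1/2$.

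If $N-j=1$, the density is increasing and $\sqrt\varepsilon\le\sqrt2/N$. The distance is then
$$\mathbb P(\log|\zeta|^2\ge-h)\le\mathbb P(a_N^2\le h)\le\sqrt{Nh}<1/2 .$$
The middle bound holds because the density of $a_N$ is at most $\sqrt{N/(2\pi)}$ for $N\ge3$, and because $\frac2\pi\arcsin x\le x$ for $N=2$. ∎

Any $j\le N$ adaptive linear queries can be answered from $j$ orthonormal ones, by Gram–Schmidt and padding. We use this without further comment.

**Common setup for the lower bounds.** Given $C$ and $v$ as in Lemma 2 and $\varepsilon\in(0,1]$, put
$$\sigma_0=1,\qquad\sigma_1=1+\sqrt\varepsilon/8,\qquad x_i=x_\alpha(C+\sigma_iv\otimes v).$$
By Lemma 2(i), we can choose $\delta=c\sqrt\varepsilon\le1/5$ with $x_1-x_0\ge5\delta$. Let $J=[x_0+2\delta,x_0+3\delta]$.

A problem has *type* $i\in\{0,1\}$ if its critical value lies within $\delta$ of $x_i$. For such a problem, $\{\omega_n=i,\ T_n\in J\}$ is contained in the event defining $\operatorname{err}_\delta$. Let $\mathbb P_i$ be the null law mixed over a prior on problems of type $i$, and suppose that
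$$\liminf_n\sum_{i=0,1}\mathbb P_i(\omega_n=i,\ T_n\in J)\ge c\delta.\tag{5}$$
By the reverse Fatou lemma, one of these problems has $\operatorname{err}_\delta\ge c\delta/2$. If their traces are bounded by a constant, Lemma 3 gives $R\ge c\varepsilon$ for that problem.

### A.2 Proof of Proposition 1

For $f\in\mathcal H$, the function $\langle f,\xi_{\theta_0}\rangle p_{\theta_0}$ is the divergence of $fp_{\theta_0}$. Both are integrable, so $Q\xi_{\theta_0}=0$.

Since $\|\nabla_\theta\xi_\theta\|$ is bounded by a constant times $|\nabla_\theta s_\theta|$, dominated convergence gives
$$Q\sup_{|\theta-\theta_0|\le h}\|\nabla_\theta\xi_\theta-\nabla_\theta\xi_{\theta_0}\|\to0\quad\text{as }h\to0 .$$
Integrating $\mathbb Q_n\nabla_\theta\xi_\theta$ along the segment from $\theta_0$ to $\tilde\theta_n$ and applying the law of large numbers proves (1). Hence $\sqrt n\,\mathbb Q_n\xi_{\hat\theta_n}=\mathbb G_n\eta+o_{\mathbb P}(1)$. The central limit theorem in $\mathcal H$ and Le Cam's third lemma give the stated limit. ∎

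### A.3 Proof of Theorem 1

*The estimators.* Let $\dot\ell$ be the parametric score at $\theta_0$. Choose $t_1,t_2,\ldots\in C_c^\infty$ orthonormal in $L^2(Q)$ and orthogonal to $1$, $\phi$ and $\dot\ell$. For $N>B$, put $t=(t_1,\dots,t_N)$. For $a\in\mathbb R^N$, define
$$\psi_a(\mu)=\operatorname{proj}_\Theta\big[\psi(\mu)+e\,a^T(\mu t-P_{\psi(\mu)}t)\big].$$
Since $t$ is bounded and orthogonal to $1$ and $\dot\ell$, differentiability in quadratic mean gives $P_\theta t=o(|\theta-\theta_0|)$. So $\psi_a$ satisfies Assumption 3, with influence function $\phi+e\,a^Tt$ and covariance $\Sigma+|a|^2ee^T$. The resulting problem has
$$C_a=C+|a|^2v\otimes v+v\otimes y_a+y_a\otimes v,\qquad y_a=M(a^Tt).$$

*The priors.* Use the common setup with $\varepsilon=1/B$, and let $a\sim\mathcal N(0,\sigma_iI_N/N)$ under $\mathbb P_i$. We have $\mathbb E\|y_a\|^2\le2\tau/N$, and $|a|^2\to\sigma_i$ in probability as $N\to\infty$. Thus $C_a\to C+\sigma_iv\otimes v$ in trace norm, in probability. Outside a set of prior probability tending to zero, we therefore have $|a|^2\le2$, and the problem has type $i$ and lies in $\mathcal C_p(\tau+2\|v\|^2,\nu/2)$.

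*What the test sees.* Each value $\psi_a(\mu)$ depends on $a$ through one known linear functional. This includes the original fit. By Lemma 4(i), $\omega_n$ is a fixed function of the sample, the seed and $\zeta_0,\dots,\zeta_B$. Under $\mathbb P_i$, these rescaled answers are i.i.d. $\mathcal N(0,\sigma_i)$ and independent of the sample and seed. The statistic $T_n$ depends only on the sample and $\zeta_0$.

The density of $\zeta_0$ under $\mathbb P_1$ is at least $\sigma_1^{-1/2}$ times its density under $\mathbb P_0$. Applying Lemma 4(ii) to $(\zeta_1,\dots,\zeta_B)$, conditionally on everything else, gives
$$\sum_i\mathbb P_i(\omega_n=i,\ T_n\in J)\ge\frac1{2\sqrt{\sigma_1}}\,\mathbb P_0(T_n\in J).$$
Let $n\to\infty$ and then $N\to\infty$. The last probability tends to $\mathbb P(\|G+Vv\|^2\in J)$, which is at least $c\delta$ by Lemma 2(ii).

Now fix $N$ so large that the exceptional sets of $a$ are negligible compared with this bound, and condition the priors on their complements. Then (5) holds. One of the remaining problems therefore satisfies
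$$\operatorname{err}_\delta(\omega,\mathcal P)\ge c_1B^{-1/2},\qquad\delta=c_2B^{-1/2},\tag{6}$$
for constants $c_1,c_2>0$. Lemma 3 gives $R\ge c/B$. ∎

### A.4 Proof of Theorem 2

*The models.* Let $q$ be the standard normal density on $\mathbb R^d$, and take three disjoint open balls $O_1,O_2,O_3$. Choose
$$t_1,t_2,\ldots\in C_c^\infty(O_1),\qquad w\in C_c^\infty(O_2),\qquad f_1,\dots,f_7\in C_c^\infty(O_3),$$
all centred and orthonormal in $L^2(q)$. Put $t=(t_1,\dots,t_p)$ and $b_0=1/(4\|w\|_\infty)$. Let $\Theta$ be a closed ball about $\theta_0=0$, of radius at most $b_0/4$, on which $\|\theta^Tt\|_\infty\le1/2$. For $a\in\mathbb R^p$ with $|a|^2\le2$ and for $|b|\le b_0$, define
$$p_\theta^{a,b}=q\,\{1+\theta^Tt+(b+a^T\theta)w\}.$$
The factor in braces lies in $[1/2,3/2]$, and Assumption 2 holds. The null law $Q_b$ has density $q(1+bw)$.

In every one of these models, $t$ has mean $\theta$. We use the estimator $\psi(\mu)=\operatorname{proj}_\Theta(\mu t)$, which satisfies Assumption 3 with $\phi=t$. It does not depend on $(a,b)$, so refits reveal nothing.

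*Their covariances.* Write $\xi^b$ for the Stein feature of $Q_b$. Put $w_b=w/(1+bw)$ and $v_b=Q_b[\xi^bw_b]$. The parametric score at $0$ is $t+aw_b$, so (3) gives $Du=-Q_b[\xi^b\,u^T(t+aw_b)]$ for $u\in\mathbb R^p$. Hence
$$\eta_{a,b}=\eta_{0,b}-v_b\,a^Tt,\qquad\eta_{0,b}=\xi^b-\sum_{j\le p}t_j\,Q_b[\xi^bt_j].$$
Since $Q_btt^T=I_p$, the variable $\eta_{0,b}$ is uncorrelated with $t$. Therefore
$$C_{a,b}=C_{0,b}+|a|^2v_b\otimes v_b .$$
Its trace is at most $\tau:=\sup_{|b|\le b_0}(Q_b\|\xi^b\|^2+2\|v_b\|^2)$.

On the span of $f_1,\dots,f_7$, the operator $M$ does not depend on $(a,b,p)$, and it is injective by (3). So $\lambda_7(C_{a,b})\ge\nu$ for some $\nu>0$ independent of $(a,b,p)$. Also $v:=v_0\ne0$ by (3), and $v$ does not depend on $p$. Finally, $v_b$ and $C_{0,b}$ are continuous in $b$, the latter in trace norm.

*The priors.* Use the common setup with $C=C_{0,0}$ and $\varepsilon=1/m-1/p$. Under $\mathbb P_i$, let $a$ be uniform on the sphere of radius $\sqrt{\sigma_i}$, and let $b$ be independent and uniform on $[-b_1,b_1]$. Choose $b_1\in(0,b_0/2]$ so small that all these problems have type $i$. This choice may depend on $m$ and $p$, but $b_1$ will not enter any constant.

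*A change of measure.* The offset $b$ serves to mask the information in the fitted density. Put $\tilde b=b+a^T\hat\theta_n$. Then
$$p_\theta^{a,b}=q\,\{1+\theta^Tt+(\tilde b+a^T(\theta-\hat\theta_n))w\}.\tag{7}$$
The fitted density and $T_n$ are thus functions of $\tilde b$ and the sample, and they coincide with those of the problem $(0,\tilde b)$. Each further evaluation reveals at most one linear functional of $a$.

Let $\tilde{\mathbb P}_i$ be the law under which $(a,\tilde b)$ has the prior law of $(a,b)$, the sample is drawn from $Q_{\tilde b}$, and queries are answered by (7). For fixed $a$ and fixed sample, the map $b\mapsto\tilde b$ is a translation. Consequently $d\mathbb P_i\ge\Lambda_n\,d\tilde{\mathbb P}_i$, where
$$\Lambda_n=\mathbf 1\{|\tilde b-a^T\hat\theta_n|\le b_1\}\prod_{j\le n}\big(1-a^T\hat\theta_n\,w_{\tilde b}(X_j)\big).$$
Put $A_n=\sqrt n\,a^T\hat\theta_n$ and $V_n=\sqrt n\,\mathbb Q_nw_{\tilde b}$. Note that $Q_bw_b=0$ and $Q_bw_b^2\le2$. Under $\tilde{\mathbb P}_i$, the indicator equals one with probability tending to one, and
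$$\log\Lambda_n=-A_nV_n-\tfrac12A_n^2\,Q_{\tilde b}w_{\tilde b}^2+o_{\mathbb P}(1).\tag{8}$$

*The bound under the new measure.* Let $E_n=\{T_n\in J,\ |V_n|\le K_0\}$, with $K_0$ from Lemma 2. This event depends only on $\tilde b$ and the sample, so it has the same probability under $\tilde{\mathbb P}_0$ and $\tilde{\mathbb P}_1$.

Given $(a,\tilde b)$, the vector $(T_n,V_n,A_n)$ converges in law to $(\|G\|^2,V,A)$. Here $(G,V)$ is centred Gaussian with the covariance of $(\eta_{0,\tilde b},w_{\tilde b})$. The variable $A\sim\mathcal N(0,\sigma_i)$ is independent of $(G,V)$, because $t$ is uncorrelated with both functions.

At $\tilde b=0$ we have $\mathbb EV^2=1$ and $\mathbb E[VG]=v$. Hence $G=G'+Vv$ with $G'$ independent of $V$, and Lemma 2(ii) applies. By continuity in $\tilde b$, we may decrease $b_1$ so that
$$\gamma:=\lim_n\tilde{\mathbb P}_i(E_n)\ge c\delta .$$
Under $\tilde{\mathbb P}_i$, the vector $a$ is independent of $\tilde b$, the sample and the seed. Lemma 4 with $j=m$ and $N=p$ yields
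$$\sum_i\tilde{\mathbb P}_i(\omega_n=i,\ E_n)\ge\tfrac12\tilde{\mathbb P}_0(E_n).$$

*Changing back.* By independence of $A$ and Chebyshev's inequality, $\lim_n\tilde{\mathbb P}_i(E_n,\ |A_n|>4)\le\gamma/8$. On $E_n\cap\{|A_n|\le4\}$, (8) gives $\Lambda_n\ge e^{-4K_0-17}$, except on an event of vanishing probability. Therefore
$$\liminf_n\sum_i\mathbb P_i(\omega_n=i,\ T_n\in J)\ge e^{-4K_0-17}\,\gamma/4\ge c\delta .$$
This is (5), with constants independent of $m$ and $p$. ∎

### A.5 Proof of Theorem 3

*The limit of $\hat C$.* We may replace $\xi_{\hat\theta_n}$ by $\xi_{\theta_0}$ in $\mathbf G$. Indeed, the conditional second moment of the change in each column is at most $\mathbb Q_n\|\xi_{\hat\theta_n}-\xi_{\theta_0}\|^2=o_{\mathbb P}(1)$.

By Assumption 3 and the bootstrap central limit theorem, the $B$ columns of $(\mathbf G,\mathbf Z)$ converge jointly to independent centred Gaussian vectors with the covariance of $(\xi_{\theta_0},\phi)$. They are independent of the limit of $(\mathbb G_n\eta,\mathbb G_ng)$. We keep the same letters for these limits. The limit $\mathbf Z$ has rank $r$ almost surely, and the row space varies continuously at such matrices.

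By (1), $Y_j=(\mathbf G+D\mathbf Z)u_j+o_{\mathbb P}(1)$ for $j\le l$. Also $\mathbf Zu_j=0$ for $j>r$. Thus $\hat C$ converges in law, in trace norm, to
$$\tilde C=\frac1B\mathbf Y(I+\Xi)\mathbf Y^*,\qquad\mathbf Y=\mathbf G+D\mathbf Z,\qquad\Xi=\frac rl\sum_{j\le l}u_ju_j^T-\sum_{j\le r}u_ju_j^T .$$
The columns of $\mathbf Y$ are i.i.d. $\mathcal N(0,C)$, and $\mathbb E[\Xi\mid\mathbf G,\mathbf Z]=0$. Hence $\mathbb E\tilde C=C$. By independence and Le Cam's third lemma,
$$\lim_n\mathbb E_{Q_{n,g}}\omega_n=\mathbb E\,S_{Mg}(x_\alpha(\tilde C)).$$

*Its variance.* Since $\mathbb E\|G\|^4\le3\tau^2$, we have $\mathbb E\|B^{-1}\mathbf Y\mathbf Y^*-C\|_\circ^2\le6\tau^2/B$.

If $l=r$, then $\Xi=0$. Otherwise $l=m<r\le p$, and we condition on $(\mathbf G,\mathbf Z)$. For a unit vector $u$ in the row space, $u^T\Xi u+1$ is $r/l$ times a $\operatorname{Beta}(l/2,(r-l)/2)$ variable. So
$$\mathbb E(u^T\Xi u)^2=\frac{2(r-l)}{l(r+2)}\le2\varepsilon,\qquad\varepsilon=\frac1m-\frac1p .$$
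By polarization, every entry of $\Xi$ in a fixed orthonormal basis of the row space has second moment at most $2\varepsilon$. Choose a basis whose images under $\mathbf Y$ are orthogonal, with squared norms $\kappa_i$. Then
$$\|\mathbf Y\Xi\mathbf Y^*\|_\circ^2=\Big(\sum_i\kappa_i\Xi_{ii}\Big)^2+\sum_{i,j}\kappa_i\kappa_j\Xi_{ij}^2 .$$
This has conditional mean at most $4\varepsilon(\operatorname{tr}\mathbf Y\mathbf Y^*)^2$, and $\mathbb E(\operatorname{tr}\mathbf Y\mathbf Y^*)^2\le3\tau^2B^2$.

The two error terms are orthogonal, because $\Xi$ has conditional mean zero. Hence $\mathbb E\|\tilde C-C\|_\circ^2\le12\tau^2\rho$, and Lemma 1(iii) completes the proof. ∎

### A.6 Proof of Theorem 4

The upper bound is Theorem 3. To obtain level at most $\alpha$, retain each rejection with probability $\alpha/(\alpha+K\rho)$. This costs at most $K\rho/\alpha$ in power.

Theorem 2 gives the lower bound $c(1/m-1/p)_+$. Next apply Theorem 1 to the problem $(a,b)=(0,0)$ of Appendix A.4, with $e$ the first coordinate vector. That model is differentiable in quadratic mean, and $De=-Q_0[\xi^0t_1]$ is nonzero and independent of $p$. This gives the lower bound $c/B$. All problems used lie in a class $\mathcal C_p(\tau_0,\nu_0)$ whose constants depend only on $k$. The larger of the two bounds is at least $c\rho/2$. ∎

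### A.7 Proof of Theorem 5 and Remark 2

*Lower bound.* Take the base problem used in Appendix A.6 and the constants of (6). Put $B'=\lceil(2B/c_1)^2\rceil$. Truncate the test by accepting whenever it requests more than $B'$ refits. By (6), the truncated test has $\operatorname{err}_\delta\ge c_1/\sqrt{B'}$ on some problem in the class, with $\delta=c_2/\sqrt{B'}$.

By Markov's inequality, truncation changes the decision with limiting probability at most $B/B'\le c_1/(2\sqrt{B'})$. Lemma 3, applied to the original test, gives $R\ge c/B'$, which is of order $B^{-2}$.

*Monte Carlo replicates.* One refit produces the replicate
$$T_n^\star=\big\|\mathbb G_n^\star\xi_{\hat\theta_n}+\sqrt n\,\mathbb Q_n(\xi_{\theta_n^\star}-\xi_{\hat\theta_n})\big\|^2 .$$
As in Appendix A.5, any fixed number of replicates converge to i.i.d. copies of $\|G\|^2$ that are independent of the limit $T$ of $T_n$. This holds under every $Q_{n,g}$. In the limit, the indicators $\mathbf 1\{T^\star>T\}$ are therefore i.i.d. Bernoulli with mean $U=S_0(T)$, given $T$. The variable $U$ has distribution function $H_g=S_{Mg}\circ S_0^{-1}$, and it is uniform under the null.

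For any replicates with this limit, the test based on the empirical quantile of $B$ of them has limiting power $\mathbb EH_g(W)$. Here $W$ is a uniform order statistic with mean $\alpha+O(1/B)$ and variance $O(1/B)$. By Lemma 1(ii) and boundedness,
$$|H_g(u)-H_g(\alpha)-H_g'(\alpha)(u-\alpha)|\le K(u-\alpha)^2\qquad\text{on }[0,1].$$
Since $H_g(\alpha)=\beta(g)$, this proves Remark 2.

*Upper bound.* Fix an integer $L\ge1$ and a threshold $z\in(0,1)$. At stage $j=0,\dots,L$, draw $4^j$ fresh replicates, and let $\hat U_j$ be the fraction that exceed the statistic. Stop at the first $j$ with
$$|\hat U_j-z|\ge2^{-j}\sqrt{L-j},$$
and reject if $\hat U_j\le z$. The number of refits is bounded, so we may compute both power and expected cost in the limit described above.

Under the null, $\hat U_j$ is uniform on $\{0,4^{-j},\dots,1\}$. Stage $j+1$ is thus reached with probability at most $3\cdot2^{-j}\sqrt{L-j}$. The expected number of refits is at most
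$$1+12\sum_{j<L}2^j\sqrt{L-j}\le K2^L .$$

Let $\pi_z(u)$ be the rejection probability given $U=u$. Hoeffding's inequality gives
$$|\pi_z(u)-\mathbf 1\{u\le z\}|\le\sum_{j=0}^Le^{-2(L-j)}e^{-2\cdot4^j(u-z)^2}.$$
Because $e^2>4$, the right side has integral $O(2^{-L})$, and its integral against $|u-z|$ is $O(4^{-L})$. It is also $O(4^{-L})$ whenever $|u-z|\ge\alpha/4$.

In particular, the level is $z+O(2^{-L})$. For large $L$, a suitable randomization between the thresholds $z=\alpha\pm K2^{-L}$ therefore has level exactly $\alpha$. The randomization does not depend on the problem. Let $\pi$ be its rejection function, and put $\Delta(u)=\pi(u)-\mathbf 1\{u\le\alpha\}$. Then
$$\int_0^1\Delta=0,\qquad\int_0^1|u-\alpha|\,|\Delta(u)|\,du\le K4^{-L},\qquad\sup_{|u-\alpha|\ge\alpha/2}|\Delta(u)|\le K4^{-L}.$$

The power differs from $\beta(g)$ by $\int\Delta\,dH_g$. On $[\alpha/2,3\alpha/2]$, Lemma 1(ii) gives $H_g'(u)=H_g'(\alpha)+O(|u-\alpha|)$ with $H_g'(\alpha)\le K$. The three properties of $\Delta$ then bound this difference by $K4^{-L}$, uniformly in $g$.

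For large $B$, take the largest $L$ whose bound on the expected cost is at most $B$. Then $4^{-L}\le K/B^2$. For bounded $B$, the test that always accepts suffices after enlarging $K$. ∎
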